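# The Minimax Detector Tax under a Violation Budget in Piecewise-Stationary CMDPs with Exogenous Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of test-time adaptation charges an imperfect change detector a *detector tax*: square-root in false alarms and linear in delay. Its lower bounds cover neither false alarms nor constraint violation. We determine the minimax tax when violation is budgeted.

The setting has an observed exogenous stream, known bounded reward and cost maps, a policy class of capacity $\Gamma$, and a base policy with Slater margin $\zeta$. There are $T$ rounds, $R$ switches, expected delay at most $D_d$, and at most $F$ expected false alarms. These parameters are known. Put $N=R+1+F$, and allow expected positive-part violation $Rv$, where $1/\zeta\lesssim v\lesssim\sqrt{T/R}$. Up to universal factors on the rate and on $v$, minimax value regret is the smaller of $T$ and

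$$\frac1\zeta\left[\Gamma\sqrt{RT}+\sqrt{TN\log\Big(1+\frac{T}{Nv^2}\Big)}+\frac Tv\,e^{-v^2/D_d}\,\mathbf 1\{v\le D_d\}\right].$$

For fixed $\zeta,\Gamma$ and polynomially scaling parameters, we also find a sharp threshold. Regret $\sqrt{TN}\,T^{o(1)}$ becomes attainable at $v=(\frac12+o(1))\sqrt{D_d\log(T/(ND_d))}$.

## 1 Introduction

A provisioner earns most when it runs close to its service limit. If demand shifts slightly, the same policy breaches that limit in every round, and noise can hide the shift for a long time. A permanent safety margin prevents this at a permanent loss of reward. A change detector offers something better: hold a wide margin only after an alarm. How good must the detector be for this to work?

Anonymous (2027) prices detector error for a bounded adapter around a frozen base policy. Restarting a step-size clock at each alarm gives convex-surrogate regret of order $\sqrt{TN}+RD_d$. The constraint is handled by shrinking the adapter until every available policy is feasible. In that formulation the tax belongs to the algorithm. Online gradient methods that ignore the detector already have surrogate regret $O(\sqrt{(R+1)T})$ (Zinkevich, 2003; Zhang et al., 2018).

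We let the class contain infeasible policies and give the learner a violation budget. The tax then becomes a property of the problem. Under the assumptions of §3, and for $1/\zeta\lesssim v\lesssim\sqrt{T/R}$, there are three findings.

1. **False alarms cost regret.** If $v\le\sqrt{T/N}$, every learner pays order $\sqrt{TN}/\zeta$, times a logarithmic factor that we determine.
2. **Delay costs violation, at a square-root rate.** A detector with $D_d\ge v^2$ is worth at most a constant factor, even if it never fires falsely. Beyond that budget, the delay term falls off like a Gaussian tail. Under polynomial scaling we find its exact exponent.
3. **The tax does not depend on capacity.** The size of the policy class enters only through the additive term $\Gamma\sqrt{RT}/\zeta$, which a perfect detector also pays.

## 2 Related work

**Constrained online learning.** Positive-part violation is studied by Efroni et al. (2020). With stationary constraints, Stradi et al. (2025) show that violation $o(\sqrt T)$ forces regret $\Omega(\sqrt T/\zeta)$. Mixing with a strictly feasible policy is a standard device in that line, and we use it. Stradi et al. (2024) allow non-stationarity with an additive corruption term, which one switch can make linear in $T$.

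The closest lower bound is Proposition 3.3 of Aggarwal (2026). For a stationary constraint with unit Gaussian noise, it shows that violation $B$ forces regret $(T/4)e^{-4B^2/T}$. Our delay term is a local analogue, proved with the same Cauchy–Schwarz change of measure. That result has no switches, detector or Slater margin.

**Learning with change points.** Gerogiannis et al. (2026) give minimax rates for unconstrained detection-augmented RL. Gafni et al. (2026) treat squared tracking error, and Zhang et al. (2026) treat satisficing regret. These works use a single criterion and build their own detection rules. Hiding a change in one of many slots is a classical lower-bound technique (Lai, 1998; Garivier & Moulines, 2011).

Table 1: Closest results.

| | External detector | Violation | Lower bound |
|---|---|---|---|
| Stradi et al. (2025); Aggarwal (2026) | none | traded against regret | stationary constraint |
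| Anonymous (2027) | delay, false alarms | all adapters feasible | switches; delay with uninformative observations |
| This paper | delay, false alarms | traded against regret | matching in $T,R,F,D_d,v,\zeta,\Gamma$ |

**Adaptive windows.** Our estimators descend from Lepski (1990) and Goldenshluger & Nemirovski (1997), with scale-dependent radii as in Dümbgen & Spokoiny (2001). Huang & Wang (2025) use adaptive windows for unconstrained non-stationary learning. The additions here are asymmetric radii and a margin driven by the alarm clock.

## 3 Setting and clocked safety filter

Fix switch times $1=\tau_0<\tau_1<\dots<\tau_R<\tau_{R+1}=T+1$, with $R\ge1$. The exogenous inputs $Y_t$ are independent, with unknown law $P_i$ on $[\tau_i,\tau_{i+1})$. A round can be an episode of a constrained Markov decision process (CMDP) whose dynamics are known given $Y_t$. A switch may be *void*, meaning $P_i=P_{i-1}$. This is only a convenience, since one can perturb an irrelevant coordinate by an arbitrarily small amount.

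A *task* consists of a finite policy class $\Theta$ containing a base policy $\mathbf 0$, a budget $b$, and maps $r,c:\Theta\times\mathcal Y\to[0,1]$. In round $t$ the learner sees whether an alarm fires, chooses a mixture $\pi_t$ over $\Theta$, and then observes $Y_t$. Let $V_t(\pi)$ and $C_t(\pi)$ be expected reward and cost, and let $V_t^\star=\max\{V_t(\pi):C_t(\pi)\le b\}$. Define

$$\mathrm{Reg}=\sum_t[V_t^\star-V_t(\pi_t)]_+,\qquad \mathrm{Vio}=\sum_t[C_t(\pi_t)-b]_+ .$$

Let $f(y)$ be the vector of all $r(\theta,y)$ and $c(\theta,y)$, and let $\|\cdot\|$ be the maximum norm.

**(A1) Base margin.** $C_t(\mathbf 0)\le b-\zeta$ for all $t$, where $0<\zeta\le1/4$.

**(A2) Capacity.** For some $\Gamma\ge1$, the average $\bar f$ over any $w$ independent inputs satisfies $\mathbb E\|\bar f-\mathbb E\bar f\|\le\Gamma/\sqrt w$. This always holds with $\Gamma=O(\sqrt{\log(2|\Theta|)})$. No convexity is assumed.

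**(A3) Detector.** Each regime $i\ge1$ contains an alarm. Its first alarm is at $\tau_i+d_i$, with $\mathbb E d_i\le D_d$. All other alarms are false, and their expected number is at most $F$. Alarms may depend arbitrarily on past inputs.

Assumption (A3) is the detector model of Anonymous (2027), with $F=TP_{\rm FA}$.

The learner knows the task and $T,R,F,D_d,\zeta,\Gamma$. It is *$v$-safe* if $\mathbb E\,\mathrm{Vio}\le Rv$ in every environment satisfying (A1) and (A3). Set

$$\mathrm{Reg}^\star(v)=\sup_{\text{tasks with (A2)}}\ \inf_{v\text{-safe learners}}\ \sup_{\text{environments}}\mathbb E\,\mathrm{Reg}.$$

Write $N=R+1+F$, $L=T/R$ and $\ell=T/N$. The clock is $n_t=t-\tau_{\rm last}+1$, where $\tau_{\rm last}$ is the latest alarm time, or $1$ if there is none. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

**The clocked filter.** Fix $1\le v\le\sqrt L$, and choose a memory $H\in[v^2,L]$ as follows.

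- (a) If $\ell<v^2$, take $H=v^2$ and ignore all alarms.
- (b) If $\ell\ge v^2$ and $v>D_d$, take $H=\ell$.
- (c) Otherwise take $H=\min\{\ell,\,v^2e^{4v^2/D_d}\}$.

Put $B=L^2/v^2$, and for $K\ge1$ define

$$g_K(x)=\sqrt{\frac{\log(eK/(x\wedge K))}{x\wedge K}}.$$

To *clip through* intervals $(I_w)$, start at $0$ and project onto each $I_w$ in decreasing order of $w$. Below, $w$ ranges over the powers of two up to $L$ for which enough inputs are available. Round $t$ has three steps.

1. **Propose.** Let $\bar f_w$ average the last $w$ odd-numbered rounds. Clip each coordinate through $\bar f_w\pm(\Gamma/\sqrt w+g_L(w))$ to obtain $(\hat V,\hat C)$. Let $\hat\pi_t$ maximize $\hat V(\pi)-\frac2\zeta[\hat C(\pi)-b]_+$.
2. **Audit.** Let $\bar X_w$ average $c(\hat\pi_t,Y_s)$ over the last $w$ even-numbered rounds. Clip through $[\bar X_w-g_H(w),\,\bar X_w+g_B(w)]$ to obtain $M_t$. Set
$$U_t=M_t+m_t,\qquad m_t=5\sqrt{\frac{\log(eH/v^2)}{n_t\wedge H}}.$$
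3. **Back off.** With $x=[U_t-b]_+$, play the mixture $\pi_t=(\zeta\hat\pi_t+x\mathbf 0)/(\zeta+x)$.

An alarm widens the margin and discards no data.

## 4 Main results

Let

$$\Phi(v)=\Gamma\sqrt{RT}+\sqrt{TN\log\Big(1+\frac{T}{Nv^2}\Big)}+\frac Tv\,e^{-v^2/D_d}\,\mathbf 1\{v\le D_d\}.$$

All statements assume the setting of §3.

**Theorem 1 (Attainable tax).** *For $1\le v\le\sqrt{T/R}$, the clocked filter has $\mathbb E\,\mathrm{Vio}\lesssim Rv$ and $\mathbb E\,\mathrm{Reg}\lesssim\Phi(v)/\zeta$.*

**Theorem 2 (False-alarm, delay and capacity lower bounds).** *There is a universal $\kappa$ such that, for $1/\zeta\le v\le\kappa^{-1}\sqrt{T/R}$,*

$$\mathrm{Reg}^\star(v)\gtrsim\min\{T,\ \Phi(28v)/\zeta\}.$$

*With $\Gamma$ replaced by $1$, the bound already holds for one-state, three-action CMDPs with full feedback.*

**Corollary 3 (The frontier).** *After enlarging $\kappa$, for $\kappa/\zeta\le v\le\kappa^{-1}\sqrt{T/R}$,*

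$$\min\{T,\Phi(\kappa v)/\zeta\}\lesssim\mathrm{Reg}^\star(v)\lesssim\min\{T,\Phi(v/\kappa)/\zeta\}.$$

*In this range, learners without a detector have minimax regret $\asymp\min\{T,(\Gamma\sqrt{RT}+T/v)/\zeta\}$. The same rate holds with a detector whenever $D_d\ge v^2$ or $N\ge T/v^2$.*

A constant factor on $v$ matters inside the exponential. The next theorem identifies the constant.

**Theorem 4 (Sharp violation threshold).** *Fix $\zeta$, $\Gamma$, $\beta>0$, $\nu\ge0$ and $\gamma>0$, with $\nu+\gamma<1$. Let $T\to\infty$ with $N=T^{\nu+o(1)}$ and $D_d=T^{\gamma+o(1)}$. Then*

$$\mathrm{Reg}^\star\Big(\sqrt{\beta D_d\log T}\Big)=T^{\max\left\{\frac{1+\nu}2,\ 1-\frac\gamma2-2\beta\right\}+o(1)}.$$

The exponent equals that of $\sqrt{TN}$ exactly when $\beta\ge(1-\nu-\gamma)/4$. The critical total violation is therefore

$$\Big(\tfrac12+o(1)\Big)\,R\,\sqrt{D_d\log\frac{T}{ND_d}}.$$

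**Remark 5 (What a detector buys).** Take one switch, no false alarms and $D_d=\sqrt T$, with $\zeta,\Gamma$ fixed. Without the detector, regret $T^{1/2+o(1)}$ requires violation $T^{1/2-o(1)}$. With it, the threshold is $T^{1/4}\sqrt{(\log T)/8}$. Halving that budget raises regret to $T^{11/16+o(1)}$.

## 5 Proof sketches

**Theorem 1.** The proposal ignores alarms and pays the capacity term. Conditional on the odd rounds, the audit estimates one scalar, so its error is free of $\Gamma$. Once the alarm for a switch has fired, the clock is at most the regime's age plus one, and the margin covers most of the audit error. Before that alarm, violation accumulates at a rate of about $g_H$ evaluated at the age. This sums to $\sqrt{D_d\log(eH/D_d)}$ when $D_d\le H$, which determines how large $H$ can be.

**Theorem 2.** A safe learner with small regret yields a test between two coins from $w$ tosses. The detector is uninformative for this test if it is late by $w$ rounds, or if it fires every $w$ rounds. The two detector terms come from opposite ends of the test's error curve.

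**Theorem 4.** With false-rejection probability $T^{-2\beta}$, a shift of size $\Delta$ can be noticed after about $\beta\log T/\Delta^2$ rounds. Its violation is $\Delta\min\{D_d,\beta\log T/\Delta^2\}$, whose maximum over $\Delta$ is $\sqrt{\beta D_d\log T}$.

Complete proofs are in the appendix.

## 6 Discussion

Under a violation budget, the square-root false-alarm term of Anonymous (2027) is unavoidable when $v\le\sqrt{T/N}$. Delay is cheaper than linear, because the stream itself reveals large shifts. The detector is needed only for shifts too small to see quickly.

**Limitations.** The upper bounds use known reward and cost maps in place of that paper's value-sufficiency condition. They optimize over the whole class and use known $R,F,D_d$. They do not cover inputs that respond to the policy. The lower bounds apply to any weaker feedback, but we do not claim they are tight there. Violation is the positive excess cost of each chosen mixture, and measures that permit cancellation are not treated.

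# Appendix

## A Standing tools

The *age* of a round $t$ in regime $i$ is $a_t=t-\tau_i$. If $n_t>a_t+1$, then $i\ge1$ and $a_t<d_i$. The alarms divide the horizon into at most $N$ clock runs in expectation.

**Concentration.** Consider an average of $w$ independent inputs. Let $Z$ be either the signed deviation of a $[0,1]$-valued average, or $\|\bar f-\mathbb E\bar f\|-\Gamma/\sqrt w$. The inequalities of Hoeffding and McDiarmid give, for $x\ge0$,

$$\mathbb P(Z>x)\le e^{-2wx^2},\qquad \mathbb E[Z-x]_+\le w^{-1/2}e^{-2wx^2}.\tag{1}$$

**Radii.** The function $g_K$ is nonincreasing and satisfies $g_K(x)\ge x^{-1/2}$. For $0<\lambda\le1$, it also satisfies $g_K(\lambda x)\le\sqrt{\log(e/\lambda)/\lambda}\;g_K(x)$. With sums over powers of two, we obtain

$$\sum_{k\le x}k\,g_K(k)\lesssim x\,g_K(x),\qquad \int_0^xg_K\lesssim x\,g_K(x),\qquad \sum_w\frac{e^{-2wg_K(w)^2}}{\sqrt w}\lesssim\frac1{\sqrt K}.\tag{2}$$

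In the last sum, the terms are at most $w^{-1/2}(w/K)^2$ for $w\le K$, and at most $w^{-1/2}$ otherwise.

**Lemma 6 (Clipping).** *Let $M$ result from clipping through $[\mu+Z_w-p(w),\ \mu+Z_w+q(w)]$, with $p,q\ge0$. For every window $k$ used,*

$$\mu-M\le\max\Big\{p(k)-Z_k,\ \max_{w<k}\big(-Z_w-q(w)\big)\Big\},$$
$$M-\mu\le\max\Big\{q(k)+Z_k,\ \max_{w<k}\big(Z_w-p(w)\big)\Big\}.$$

*Proof.* After the projection at $k$, the value lies in $I_k$. A later projection can lower it only to an upper endpoint, and raise it only to a lower endpoint. ∎

**Lemma 7 (Back-off).** *Let $(\hat V,\hat C)$ have maximum-norm error $e$. Choose $\hat\pi$ as in step 1, and put $\mu=C_t(\hat\pi)$. For any $U$, the mixture $\pi$ of step 3 satisfies*

$$C_t(\pi)-b\le[\mu-U]_+,\qquad V_t^\star-V_t(\pi)\le\frac{12e+[U-\mu]_+}{\zeta}.$$

*Proof.* By (A1), $C_t(\pi)-b\le\zeta(\mu-b-x)/(\zeta+x)$. Since $b+x\ge U$, the first claim follows.

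Put $y=[\mu-b]_+$. The mixture $(\zeta\hat\pi+y\mathbf 0)/(\zeta+y)$ is feasible, so $V_t(\hat\pi)\le V_t^\star+y/\zeta$. The penalized objective is estimated within $3e/\zeta$, so $V_t(\hat\pi)-2y/\zeta\ge V_t^\star-6e/\zeta$. Hence $y\le6e$ and $V_t^\star-V_t(\hat\pi)\le6e/\zeta$. Backing off loses at most $x/\zeta$ more, and $x\le y+[U-\mu]_+$. ∎

## B Proof of Theorem 1

Rounds with $a_t\le1$ contribute at most $4R$ to each criterion, so we omit them. For the others, let $k_t$ be the largest power of two not exceeding $\min\{a_t/2,L\}$. This is deterministic. The last $k_t$ inputs of each parity come from the current regime, and $a_t\wedge L<4k_t$.

If $k_t=k$, then either $a_t<4k$ or $T<4Rk$. Therefore

$$\#\{t:k_t=k\}\le8Rk,\qquad\text{and by (2),}\qquad \sum_tg_K(k_t)\lesssim T g_K(L).\tag{3}$$

Let $\psi(x)=\sqrt{\log(ex/v^2)/x}$, which is nonincreasing for $x\ge v^2$.

**Regret.** Let $e_t$ be the error of $(\hat V,\hat C)$. Lemma 6, applied to each coordinate, together with (1) and (2) gives $\mathbb E e_t\lesssim\Gamma g_L(k_t)$. By (3), $\sum_t\mathbb E e_t\lesssim\Gamma\sqrt{RT}$.

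Put $\mu_t=C_t(\hat\pi_t)$ and $Z_w=\bar X_w-\mu_t$. The proposal depends only on odd rounds. Conditioning on those rounds shows that (1) applies to $\pm Z_w$ for $w\le k_t$. Lemma 6 and (2) then give

$$\mathbb E[M_t-\mu_t]_+\lesssim g_B(k_t)+H^{-1/2}.$$

Since $g_B(L)=\psi(L)\le\psi(H)$, these terms sum to $O(T\psi(H))$.

On a clock run of length $s$, the margins sum to at most $5\psi(H)(s+2H)$. In case (a) there is one run and $H\le T$. In the other cases $NH\le T$. Lemma 7 now yields

$$\zeta\,\mathbb E\,\mathrm{Reg}\lesssim\Gamma\sqrt{RT}+T\psi(H).\tag{4}$$

**Violation.** Write $k=k_t$. By Lemmas 6 and 7, the violation in round $t$ is at most

$$\underbrace{[g_H(k)-Z_k-m_t]_+}_{S_t}+\sum_{w<k}[-Z_w-g_B(w)]_+ .$$

The second term has mean $O(B^{-1/2})=O(v/L)$, for a total of $O(Rv)$.

Call a round *exposed* if $a_t<H$ and $n_t>a_t+1$. On an unexposed round, $n_t\wedge H\le\frac32(a_t\wedge H)\le6(k\wedge H)$. Hence

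$$m_t\ge2h(k),\qquad h(k):=\sqrt{\frac{\log(eH/v^2)}{k\wedge H}}.$$

There are two cases.

- If $k\ge v^2$, then $h(k)\ge\max\{g_H(k),\psi(k)\}$. So $S_t\le[-Z_k-\psi(k)]_+$, whose mean is at most $v^4k^{-5/2}$.
- If $k<v^2$, then $g_H(k)\le h(k)+g_{v^2}(k)$. So $S_t\le g_{v^2}(k)+|Z_k|$, whose mean is at most $2g_{v^2}(k)$.

These upper bounds on $S_t$ do not involve the alarms. By (2) and (3), their means sum to $O(Rv)$.

An exposed round lies in a regime $i\ge1$ and has age $a<d_i\wedge H$, so $k\ge a/4$. Put $D=D_d\wedge H$. In case (a), read $d_i=D_d=\infty$ in this paragraph and in (5). If $D=0$ there are no exposed rounds. Otherwise, concavity of $x\mapsto\int_0^xg_H$ and (2) give

$$\mathbb E\sum_{2\le a<d_i\wedge H}g_H(a/4)\lesssim\int_0^Dg_H\lesssim\sqrt{D\log(eH/D)}.$$

The delay may depend on the noise. By (1), $(\mathbb E Z_k^4)^{1/4}\lesssim a^{-1/2}$. The inequalities of Hölder and Markov bound the expected sum of $|Z_k|$ over the regime's exposed rounds by a constant times

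$$\sum_{a\ge1}a^{-1/2}\min\{1,D/a\}^{3/4}\le6\sqrt D.$$

Alternatively, each exposed round has violation at most one. Thus

$$\mathbb E\,\mathrm{Vio}\lesssim Rv+R\min\Big\{D_d,\ \sqrt{D\log(eH/D)}\Big\}.\tag{5}$$

**Substituting $H$.** In case (a), $D=H=v^2$, so (5) is $O(Rv)$. Also $T\psi(H)=T/v\lesssim\sqrt{TN\log(1+\ell/v^2)}$, because $\ell<v^2$.

In case (b), (5) is $O(Rv)$ because $D_d<v$. Also $T\psi(\ell)\lesssim\sqrt{TN\log(1+\ell/v^2)}$, because $\ell\ge v^2$.

In case (c), put $y=v^2/D_d$. If $y\le1$, then $D\log(eH/D)\le H\le e^4v^2$. If $y>1$, then $D=D_d$ and $D\log(eH/D)\le D_d(1+\log y+4y)\le5v^2$. Finally,

$$\psi(H)\le\psi(\ell)+\frac{\sqrt{1+4y}\,e^{-2y}}{v}\lesssim\psi(\ell)+\frac{e^{-y}}v.$$

So (4) is $O(\Phi(v))$ in every case. ∎

## C Proofs of Theorem 2 and Corollary 3

For $0<\delta\le1/2$, define a one-state task $\mathcal H_\delta$ with actions $\{\mathbf 0,+,-\}$, inputs $y\in\{+,-\}$ and budget $b=(1-\delta)/2$. The base has reward $0$ and cost $b-\zeta$. Action $s\in\{+,-\}$ has reward $1$ and cost $\mathbf 1\{y\ne s\}$. This task satisfies (A2) with $\Gamma=1$.

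Let $Q_\sigma$ give probability $(1+\delta)/2$ to the sign $\sigma$. Under $Q_\sigma$,

$$V_t^\star-V_t(\pi)=\pi(\mathbf 0),\qquad C_t(\pi)-b=\delta\,\pi(-\sigma)-\zeta\,\pi(\mathbf 0).\tag{6}$$

Let $n=\lfloor L\rfloor\ge4$. Call an integer $1\le w\le n/2$ *admissible* if $w\le D_d$, or $w\ge\ell$, or $w=\lfloor n/2\rfloor$.

**Lemma 8 (A safe learner gives a test).** *Let $w$ be admissible and $0<\eta<1$. Suppose a $v$-safe learner on $\mathcal H_\delta$ has worst-case expected regret $\rho$. Then some test of $Q_+^{w}$ against $Q_-^{w}$ has type I error $\alpha_0$ and type II error $\alpha_1$ with*

$$\alpha_1\le\frac{v}{(1-\eta)^2\delta w},\qquad 3\zeta\rho+Rv\ge\frac{\eta^2}8\,\alpha_0\,(\delta\wedge\zeta)\,T.$$

*Proof.* **The environments.** Form $R$ consecutive blocks of length $n$. In each block, place $S=\lfloor n/(2w)\rfloor$ consecutive slots of length $w$, starting at its second round. Then $RSw\ge T/8$.

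Start from $Q_+$ and treat the blocks independently. With probability $1-\eta$, flip the sign at the start of a uniformly chosen slot. Otherwise place a void switch at the start of the last slot.

If $w\le D_d$, fire exactly $w$ rounds after each switch, which is still inside its block. Otherwise fire at the start of every slot. This makes $R(S-1)$ false alarms. That number is zero if $w=\lfloor n/2\rfloor$. If $w\ge\ell$, it is at most $F$, since $RS\le N/2\le R+F$. Every realization therefore satisfies (A3).

**The test.** Fix a slot, and compare "no flip in this block" with "flip at this slot". The history before the slot has the same law under both. The alarms during the slot also agree.

Given signs $x_1,\dots,x_w$, choose a block, a slot and a round $t$ in that slot uniformly. Simulate the history before the slot, and let $\sigma$ be the sign at the start of the block. Feed the learner $\sigma x_1,\sigma x_2,\dots$ during the slot. Accept $Q_+^w$ exactly when

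$$\delta\,\pi_t(\sigma)-\zeta\,\pi_t(\mathbf 0)\ge(1-\eta)\delta.$$

**The errors.** After a flip, acceptance means violation at least $(1-\eta)\delta$, by (6). Each slot flips with probability $(1-\eta)/S$. Summing over slot rounds gives $Rv\ge(1-\eta)^2\delta Rw\,\alpha_1$.

Without a flip, rejection and (6) imply

$$\eta\delta<C_t(\pi_t)-b+(\delta+2\zeta)\pi_t(\mathbf 0).$$

A block has no flip with probability $\eta$, so $Rv+(\delta+2\zeta)\rho\ge\eta^2\delta\alpha_0T/8$. Multiply by $\min\{1,\zeta/\delta\}$. ∎

**Proof of Theorem 2.** Write $\rho^\star=\mathrm{Reg}^\star(v)$, and note that $v\ge4$. We bound $3\zeta\rho^\star+Rv$ from below three times. The implied constants do not depend on $\kappa$.

The one-sample likelihood ratio has second moment $1+4\delta^2/(1-\delta^2)\le e^{6\delta^2}$ in either direction. By Cauchy–Schwarz, every test satisfies

$$(1-\alpha_1)^2\le\alpha_0e^{6w\delta^2},\qquad(1-\alpha_0)^2\le\alpha_1e^{6w\delta^2}.\tag{7}$$

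We use Lemma 8 with $\eta=1/2$.

*Delay.* Suppose $D_d\ge17v$. Take $w=\lfloor\min\{D_d,8v^2\}\rfloor$, which is admissible for large $\kappa$, and take $\delta=8v/w$. Since $16v\le w\le8v^2$, we have $1/v\le\delta\le1/2$. Lemma 8 gives $\alpha_1\le1/2$. By (7),

$$\alpha_0\ge\tfrac14e^{-384v^2/w}\ge\tfrac14e^{-96-768v^2/D_d}.$$

As $\delta\wedge\zeta\ge1/v$, it follows that

$$3\zeta\rho^\star+Rv\gtrsim\frac Tv\,e^{-768v^2/D_d}.\tag{8}$$

*False alarms.* Put $A=80^4$ and $w=\min\{\lfloor n/2\rfloor,\lceil\max\{\ell,Av^2\}\rceil\}$, which is admissible. For large $\kappa$, the ratio $x=w/v^2$ lies between $A$ and $2\max\{\ell/v^2,A\}$.

Take $\delta^2=(\log x)/(24w)$, so that $\delta\le1/v\le\zeta$. Lemma 8 gives $\alpha_1\le20x^{-1/2}$. By (7), $(1-\alpha_0)^2\le20x^{-1/4}\le1/4$, so $\alpha_0\ge1/2$. Since $(\log x)/x$ decreases for $x\ge e$,

$$3\zeta\rho^\star+Rv\gtrsim\frac Tv\sqrt{\frac{\log x}x}\gtrsim\sqrt{TN\log(1+\ell/v^2)}.\tag{9}$$

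*Capacity.* We claim that

$$3\zeta\rho^\star+Rv\gtrsim\min\{\zeta T,\ \Gamma\sqrt{RT}\}.\tag{10}$$

For $\Gamma<2$ this follows from (9), because $\log(1+s/v^2)/s$ decreases in $s$ and $L\ge\max\{\ell,v^2\}$.

For $\Gamma\ge2$, let $M=\lfloor e^{\Gamma^2}\rfloor$, $\delta=\min\{\zeta,\Gamma/(8\sqrt n)\}$ and $b=1/2-\delta$. Inputs lie in $\{0,1\}^M$. Action $j\le M$ has reward $1$ and cost $y_j$. The base has reward $0$ and cost $b-\zeta$. Assumption (A2) holds because $\sqrt{\log(2M)/2}\le\Gamma$.

In each of the $R$ blocks, draw a fresh uniform index $J$. Coordinates are independent fair bits, except that $y_J$ has mean $b$. Add a void switch at round $2$, and announce all switches immediately.

A block's inputs carry mutual information at most $4n\delta^2\le\Gamma^2/16$ about $J$. Fano's inequality gives

$$\mathbb E\,\pi_t(J)\le\frac{\Gamma^2/16+\log2}{\log M}\le\frac12.$$

The regret in a round is $\pi_t(\mathbf 0)$, and the excess cost is $\delta(1-\pi_t(J))-(\delta+\zeta)\pi_t(\mathbf 0)$. Summing gives $2\zeta\rho^\star+Rv\ge\delta Rn/2$, which proves (10).

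*Combining.* Bounds (8)–(10) give $3\zeta\rho^\star+Rv\gtrsim\min\{\zeta T,\Phi(28v)\}$. This minimum is at least $\sqrt{RT}$, since $\zeta T\ge T/v\ge\sqrt{RT}$. The term $Rv\le\sqrt{RT}/\kappa$ is absorbed for large $\kappa$. ∎

**Proof of Corollary 3.** The function $\Phi$ is nonincreasing. Combine Theorem 2 with Theorem 1 run at $v/\kappa$.

The analysis of case (a) gives violation $O(Rv)$ and regret $O((\Gamma\sqrt{RT}+T/v)/\zeta)$ whatever the value of $\ell$, and it uses no alarms. Conversely, if $D_d\ge v^2$ or $N\ge T/v^2$, then $\Phi(\kappa v)\gtrsim\Gamma\sqrt{RT}+T/v$. A learner without a detector is a special case of a learner with such a detector. ∎

## D Proof of Theorem 4

Write $\Lambda=\log T$ and $v=\sqrt{\beta D_d\Lambda}$. In this section, constants may depend on the fixed parameters, and $T$ is large.

### D.1 Lower bound

We have $v\to\infty$ and $v^2=o(T/N)$. Theorem 2 therefore gives $\rho^\star=\Omega(\sqrt{TN})$, and in particular $Rv=O(\rho^\star)$.

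Fix $\eta\in(0,1)$. Apply Lemma 8 with $w=\lfloor D_d\rfloor$ and $\delta=v/((1-\eta)^3w)=T^{-\gamma/2+o(1)}$. The test rejects with probability at least $\eta$ under $Q_-^w$.

Under that law, $\log(dQ_-^w/dQ_+^w)$ has mean $(2+o(1))w\delta^2$ and variance $O(w\delta^2)$. Moreover,

$$w\delta^2=(1+o(1))(1-\eta)^{-6}\beta\Lambda\to\infty.$$

By Chebyshev's inequality, with $Q_-^w$-probability at least $\eta/2$ the test rejects and the log-likelihood ratio is at most $(2+\eta)w\delta^2$. Hence $\alpha_0\ge\frac\eta2e^{-(2+\eta)w\delta^2}$. Lemma 8 gives

$$\rho^\star\ge T^{1-\gamma/2-(2+\eta)(1-\eta)^{-6}\beta-o(1)}.$$

Let $\eta\downarrow0$.

### D.2 Upper bound

**The learner.** Fix $0<\beta'<\beta$, and define

$$\epsilon=D_d^{-1/2}T^{-2\beta'},\qquad \lambda(w)=\Big[\log\frac1{\epsilon\sqrt w}\Big]_+,\qquad p(w)=\frac{\Gamma+\sqrt{\lambda(w)/2}}{\sqrt w}.$$

Let $\mathcal G=\{\lceil(1+1/\Lambda)^j\rceil:j\ge0\}\cap[1,T]$. It has $O(\Lambda^2)$ points, and consecutive points differ by a factor of at most two. For an integer $1\le a\le T$, let $\underline a$ be the largest grid point not exceeding $a$. Then $\underline a\ge a/(1+1/\Lambda)$.

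Here $\bar f_w$ averages the last $w$ inputs, without splitting by parity. If $n_t=1$, play the base. Otherwise let $W$ be the largest grid point below $n_t$ such that

$$\|\bar f_u-\bar f_W\|\le p(u)+p(W)\quad\text{for all }u\in\mathcal G,\ u\le W.\tag{11}$$

Take $(\hat V,\hat C)=\bar f_W$, choose $\hat\pi_t$ as before, and back off with $U_t=\hat C(\hat\pi_t)+\Lambda^2/\sqrt W$. Let $e_t$ be the error of $\bar f_W$. By Lemma 7, the round's regret and violation are at most

$$\frac{13e_t+\Lambda^2/\sqrt W}\zeta\qquad\text{and}\qquad\Big[e_t-\frac{\Lambda^2}{\sqrt W}\Big]_+ ,\tag{12}$$

respectively.

**Estimation error.** Put $Z_w=\|\bar f_w-\mathbb E\bar f_w\|$ for each fixed $w$. By (1), $\mathbb P(Z_w>p(w))\le\epsilon\sqrt w$.

Let $\mathcal E$ be the event that $Z_w\le(\Gamma+\sqrt{2\Lambda})/\sqrt w$ for all rounds and windows. Its complement has probability at most $T^{-2}$ and contributes at most $1/T$ to either criterion. On $\mathcal E$, we have $p(w)+Z_w\le A\sqrt{\Lambda/w}$ for a constant $A$.

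Suppose $a=a_t\ge1$ and $n_t\ge2$. If $W\le a$, then $e_t=Z_W$. Otherwise (11) gives $e_t\le Z_{\underline a}+p(\underline a)+p(W)$. So on $\mathcal E$,

$$e_t\le3A\sqrt{\Lambda/(a\wedge W)}.\tag{13}$$

**Regret.** Rounds with $a_t=0$ or $n_t=1$ cost at most $2N$ in expectation. For the others, put $s_t=a_t\wedge(n_t-1)$.

If $W<\underline{s_t}$, the next grid point fails (11), although its window lies in the current regime. Then $Z_u>p(u)$ for some grid point $u\le2W$. In all cases, therefore,

$$(a_t\wedge W)^{-1/2}\le\sqrt{2/s_t}+\sum_{u\in\mathcal G,\,u<t}\sqrt{2/u}\;\mathbf 1\{Z_u>p(u)\}.$$

The last sum has mean $O(\Lambda^2\epsilon)$. Cauchy–Schwarz over regimes and clock runs, followed by Jensen's inequality, gives $\mathbb E\sum_ts_t^{-1/2}\le4\sqrt{TN}$. By (12) and (13),

$$\mathbb E\,\mathrm{Reg}=O\big(\Lambda^4(\sqrt{TN}+T\epsilon)\big).\tag{14}$$

**Violation.** The base never violates the constraint. Rounds of age zero contribute at most $R$, since round $1$ plays the base.

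On $\mathcal E$, consider a round of age $a\ge1$ with positive violation. By (12) and (13), $W>\Lambda a$. Thus $n_t>a+1$, so the round lies in a regime $i\ge1$ and $a<d_i$.

By (A3), $\tau_{\rm last}\ge\tau_{i-1}$. The window therefore meets only regimes $i-1$ and $i$. Let $\Delta_i$ be the maximum-norm distance between the means of $f$ in these regimes. The window's bias has norm $(1-a/W)\Delta_i$.

Since $Z_W\le\Lambda^2/\sqrt W$, (12) bounds the round's violation by $\Delta_i$. Condition (11) at $u=\underline a$, together with $W>\Lambda a$, gives

$$(1-1/\Lambda)\Delta_i\le p(\underline a)+Z_{\underline a}+A/\sqrt a.\tag{15}$$

In particular, the violation is $O(\sqrt{\Lambda/a})$. Divide the violating rounds of regime $i$ into three groups.

1. *Rounds with $a\le D_d/\Lambda$.* These contribute $O(\sqrt{D_d})$.

2. *Rounds with $Z_{\underline a}>(\Gamma+\sqrt{\log\Lambda})/\sqrt{\underline a}$.* This event has probability at most $1/\Lambda$, and $\mathbb P(d_i>a)\le D_d/a$. The expected contribution is at most a constant times
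$$\sum_{a\ge1}\sqrt{\Lambda/a}\,\min\{1/\Lambda,D_d/a\}=O(\sqrt{D_d}).$$

3. *All remaining rounds.* Here $\lambda(\underline a)\le2\beta'\Lambda+\frac12\log(2\Lambda)$. So (15) gives $\Delta_i\le h/\sqrt a$ for a deterministic $h=(1+o(1))\sqrt{\beta'\Lambda}$. These rounds contribute at most
$$\Delta_i\min\{d_i,h^2/\Delta_i^2\}\le h\sqrt{d_i},$$
whose mean is at most $h\sqrt{D_d}$.

Summing over switches gives $\mathbb E\,\mathrm{Vio}\le(1+o(1))R\sqrt{\beta'D_d\Lambda}\le Rv$, uniformly over environments. The learner is therefore $v$-safe. By (14), its regret exponent is at most $\max\{(1+\nu)/2,\ 1-\gamma/2-2\beta'\}$. Let $\beta'\uparrow\beta$. ∎
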